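\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\LARGE\bf Proving Input-Output Properties of Coupled Linear PDE Systems by Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the LMI tests of Shivakumar and Peet for $L_2$ gain and passivity of coupled linear second-order PDEs on an interval. We correct some misprints in the formulas that define the tests. Like those formulas, we require that no nonzero affine function satisfy the boundary conditions. We show that the dissipation constraints of each test form a single identity: the energy balance of the PDE, evaluated on piecewise linear states with one corner. Every state is a superposition of these, so the theorem follows by integrating the identity. No operator inequality and no composition rule for partial integral operators is needed. For polynomial data, we also show that it is enough to impose the identity at finitely many corners.
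\end{abstract}

\section{INTRODUCTION}
Diffusion, reaction and vibration in a slender body are commonly described by vector-valued Partial Differential Equations (PDEs) in one spatial variable. We consider such models with a finite-dimensional input $w$ and output $y$:
\begin{align}
\dot x(t)&=\mc Ax(t)+B_1w(t), & x(0)&=0,\notag\\
y(t)&=\mc Cx(t)+Dw(t), & Bz(x(t))&=0.\label{eq:pde}
\end{align}
Here $x(t)$ is an $\R^n$-valued function on $[0,L]$, and for such a function $f$,
\begin{align*}
z(f)&=\col(f(0),f(L),f'(0),f'(L)),\\
\mc Af&=A_0f+A_1f'+A_2f'',\\
\mc Cf&=C_1z(f)+\int_0^L(C_af+C_bf')\,d\eta .
\end{align*}
Two properties are of interest.
\begin{enumerate}
\item \textbf{$L_2$ Gain:} $\norm y_{L_2}\le\gamma\norm w_{L_2}$ along all solutions.
\item \textbf{Passivity:} $\ip yw_{L_2}\ge0$ along all solutions.
\end{enumerate}

Linear Matrix Inequality (LMI) conditions for such properties that avoid discretization appear in \cite{fridman,ahmadi}. Shivakumar and Peet \cite[Thm.~8]{SP} gave a Sum-of-Squares (SOS) test for each property of \eqref{eq:pde}. Their proof passes through an operator KYP theorem, four reformulation results and two positivity theorems. It also imports three kernel identities, proved term by term in the appendix of \cite{peet2018}.

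The shortest later route that we know uses Partial Integral Equations (PIEs) \cite{SDWP,pie,dual}. The PDE is converted to a PIE, a KYP inequality is proved for the PIE, and this inequality is turned into an LMI using the algebra of partial integral operators. The KYP step is brief, but the last step depends on formulas for composition and adjoint; the composition lemma of \cite{pie} alone treats six separate products. Recent work continues to rely on this algebra \cite{JP25,JP26}.

Our proof follows the finite-dimensional argument directly. For an ODE with matrices $\bar A,\bar B,\bar C,\bar D$, the classical tests \cite{boyd} ask for $\bar P\ge0$ and $T\ge0$ such that
\[
\bmat{0&\bar B^T\bar P\\ \bar P\bar B&\bar A^T\bar P+\bar P\bar A}+T
=\bmat{I&0\\ \bar D&\bar C}^TS\bmat{I&0\\ \bar D&\bar C},
\]
where $S$ is, for gain and passivity respectively,
\begin{equation}\label{eq:S}
S_g=\bmat{\gamma^2I&0\\0&-I},\qquad S_p=\bmat{0&I\\I&0}.
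\end{equation}
Each entry of this equation is the energy balance for a pair of coordinate vectors. Bilinearity extends the balance to all states and inputs.

We show that the test of \cite{SP} is the same equation with ramp functions in place of coordinate vectors (Lemma~\ref{lem:balance}). One linear formula (Lemma~\ref{lem:ramp}), used twice, then proves the theorem (Theorem~\ref{th:main}). The kernels never have to be computed. Theorem~\ref{th:knots} shows that, for polynomial data, their coefficients are not needed to set up the identity either. The Appendix matches our notation with the expanded formulas of \cite{SP}, and lists the misprints that we correct. One of these makes the printed statement false.

The ingredients are not new. The use of $x''$ as a free variable and the Gram-matrix argument for positivity are taken from \cite{peet2018}. Lemma~\ref{lem:ramp} is a case of the Peano kernel representation \cite{davis}, and the storage function argument is that of Willems \cite{willems}. Our contribution is the reading of the test as one identity on ramps, which removes the operator calculus.

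\section{Notation}
Integrals without limits are over $[0,L]$, and a prime is a spatial derivative. For matrix-valued functions on $[0,L]$, we write $\ip fb=\int f(\eta)^Tb(\eta)\,d\eta$, which is a matrix. Operators act on such functions column by column. A subscript $s$ or $\theta$ is a parameter, never a derivative. Identities between kernels hold almost everywhere. Each exchange of integrals below is justified by Fubini's theorem and the Cauchy--Schwarz inequality, since all the kernels are square integrable.

\section{Coupled PDEs and Ramp Functions}\label{sec:ramp}
In this section, we express each linear quantity in \eqref{eq:pde} through its values on ramps. The $A_i$ are bounded and measurable, $B_1,C_a,C_b$ are square integrable, $w(t)\in\R^m$, $y(t)\in\R^q$ and $B\in\R^{2n\times4n}$. Let
\[
X=\{f:\ f,f',f''\in L_2^n[0,L],\ Bz(f)=0\}.
\]
A solution of \eqref{eq:pde} is a locally absolutely continuous map $x:[0,\infty)\to L_2^n[0,L]$ with $x(0)=0$, such that $x(t)\in X$ and the equations hold for almost every $t$.

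The affine function $\bmat{I&\eta I}c$ has boundary vector $Jc$, and the ramp $r_\theta(\eta)=\max(\eta-\theta,0)I$, $0<\theta<L$, has boundary vector $z(r_\theta)$, where
\[
J=\bmat{I&0\\I&LI\\0&I\\0&I},\qquad z(r_\theta)=\bmat{0\\(L-\theta)I\\0\\I}.
\]
We assume throughout that $BJ$ is invertible, that is, $X$ contains no nonzero affine function. The formulas of \cite{SP} contain $(BJ)^{-1}$, so the test is defined only in this case. Adding an affine function to $r_\theta$ gives a ramp that satisfies the boundary conditions:
\begin{align*}
g_\theta(\eta)&=r_\theta(\eta)+\bmat{I&\eta I}B_c(\theta),\\
B_c(\theta)&=-(BJ)^{-1}Bz(r_\theta).
\end{align*}
The formula for $\mc C$ applies to $g_\theta$ as it stands. Since $g_\theta''$ is a unit mass at $\theta$, we define
\begin{equation}\label{eq:pair}
\ip f{\mc Ag_\theta}:=\ip f{A_0g_\theta+A_1g_\theta'}+f(\theta)^TA_2(\theta).
\end{equation}
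The symbol $\mc Ag_\theta$ is used only in this pairing.

\begin{lem}\label{lem:ramp}
For any $x\in X$ and square integrable $f$,
\begin{align*}
\ip fx&=\int\ip f{g_\theta}\,x''(\theta)\,d\theta,\\
\ip f{\mc Ax}&=\int\ip f{\mc Ag_\theta}\,x''(\theta)\,d\theta,\\
\mc Cx&=\int(\mc Cg_\theta)\,x''(\theta)\,d\theta .
\end{align*}
\end{lem}
\begin{proof}
Let $c=\col(x(0),x'(0))$. Taylor's formula reads $x(\eta)=\bmat{I&\eta I}c+\int r_\theta(\eta)x''(\theta)d\theta$, and likewise for $x'$. Hence $z(x)=Jc+\int z(r_\theta)x''(\theta)d\theta$, and $Bz(x)=0$ gives $c=\int B_c(\theta)x''(\theta)d\theta$. Thus $x$, $x'$ and $z(x)$ are the integrals of $g_\theta$, $g_\theta'$ and $z(g_\theta)$ against $x''(\theta)$. Substitute these and exchange the integrals. The one remaining term, $\ip f{A_2x''}$, comes from the last term of \eqref{eq:pair}.
\end{proof}

\section{Reformulation of the LMI Conditions}\label{sec:lmi}
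We now state the conditions of \cite{SP} and collect the dissipation constraints into one identity.

\noindent\textbf{Notation:} A pair of kernels $N_1,N_2$ is written as one kernel $N(s,\theta)$, equal to $N_1$ for $\theta<s$ and to $N_2$ for $\theta>s$. The same applies to $R_1,R_2$. A triple $(M,N_1,N_2)$ defines the operator
\[
(\mc Pf)(s)=M(s)f(s)+\int N(s,\theta)f(\theta)\,d\theta .
\]
For a square integrable kernel $Z$ with $n$ columns, put
\[
\hat Z_\theta(\eta)=\bmat{1_{\theta<\eta}Z(\eta,\theta)\\ 1_{\theta>\eta}Z(\eta,\theta)},\qquad
\Psi_\theta=\diag(I_m,\hat Z_\theta).
\]

\begin{defn}\label{def:cones}
We write $(M,N_1,N_2)\in\Phi_2$ if there are square integrable $Z_1,Z$ and a matrix $\tilde T=\left[\begin{smallmatrix}T_a&T_b\\T_b^T&T_c\end{smallmatrix}\right]\ge0$ such that
\begin{align*}
M(s)&=Z_1(s)^TT_aZ_1(s),\\
N(s,\theta)&=Z_1(s)^TT_b\hat Z_\theta(s)+\hat Z_s(\theta)^TT_b^TZ_1(\theta)\\
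&\quad+\ip{\hat Z_s}{T_c\hat Z_\theta}.
\end{align*}
We write $\{P,Q,R_1,R_2\}\in\Phi_1$ if there are a square integrable $Z$ and a matrix $T\ge0$ such that
\[
\bmat{LP&Q(\theta)\\Q(s)^T&R(s,\theta)}=\ip{\Psi_s}{T\Psi_\theta}.
\]
The kernel $Z$ may differ between the two conditions.
\end{defn}

\begin{defn}\label{def:maps}
Let $C_3(\theta)=\mc Cg_\theta$, $h(s)=\ip{\mc Pg_s}{B_1}$ and $H(s,\theta)=\ip{\mc Pg_s}{\mc Ag_\theta}$. Then $\mc L_4(M,N_1,N_2)$ is the quadruple $\{P,Q,R_1,R_2\}$ given by
\begin{align*}
LP&=D^TD-\gamma^2I,\qquad Q(\theta)=h(\theta)^T+D^TC_3(\theta),\\
R(s,\theta)&=H(s,\theta)+H(\theta,s)^T+C_3(s)^TC_3(\theta).
\end{align*}
When $m=q$, $\mc L_5(M,N_1,N_2)$ is given by
\begin{align*}
LP&=-D-D^T,\qquad Q(\theta)=h(\theta)^T-C_3(\theta),\\
R(s,\theta)&=H(s,\theta)+H(\theta,s)^T .
\end{align*}
\end{defn}

Consider two elementary situations: a unit input with zero state, and the state $g_\theta$ with zero input. Placed side by side, their states, velocities and input-output pairs are
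\[
\xi_\theta=\bmat{0&g_\theta},\quad
\nu_\theta=\bmat{B_1&\mc Ag_\theta},\quad
\omega_\theta=\bmat{I&0\\D&\mc Cg_\theta}.
\]

\begin{lem}\label{lem:balance}
The condition $-\mc L_4(M,N_1,N_2)\in\Phi_1$ holds if and only if, for some $Z$, some $T\ge0$ and $S=S_g$,
\begin{equation}\label{eq:balance}
\boxed{\ip{\mc P\xi_s}{\nu_\theta}+\ip{\mc P\xi_\theta}{\nu_s}^T+\ip{\Psi_s}{T\Psi_\theta}=\omega_s^TS\omega_\theta.}
\end{equation}
The same is true for $\mc L_5$ with $S=S_p$.
\end{lem}
\begin{proof}
We have $\ip{\mc P\xi_s}{\nu_\theta}=\left[\begin{smallmatrix}0&0\\h(s)&H(s,\theta)\end{smallmatrix}\right]$. For either choice in \eqref{eq:S}, block multiplication gives
\begin{multline*}
\ip{\mc P\xi_s}{\nu_\theta}+\ip{\mc P\xi_\theta}{\nu_s}^T-\omega_s^TS\omega_\theta\\
=\bmat{LP&Q(\theta)\\Q(s)^T&R(s,\theta)},
\end{multline*}
with $P,Q,R$ as in Definition~\ref{def:maps}. Compare with the definition of $\Phi_1$.
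\end{proof}

\section{The SOS Test for $L_2$ Gain and Passivity}\label{sec:main}
We can now prove \cite[Thm.~8]{SP}, under the standing assumptions of Section~\ref{sec:ramp}. That theorem takes $\epsilon>0$. We also allow $\epsilon=0$; it was observed in \cite{dual} that the storage function need not be coercive.

\begin{thm}\label{th:main}
Suppose that $\epsilon\ge0$, $\gamma>0$, and that $M,N_1,N_2$ are $n\times n$ matrix polynomials with $(M-\epsilon I,N_1,N_2)\in\Phi_2$. Then for every solution of \eqref{eq:pde} with $w\in L_2^m[0,\infty)$ and $y\in L_2^q[0,\infty)$,
\begin{enumerate}
\item if $-\mc L_4(M,N_1,N_2)\in\Phi_1$, then $\norm y_{L_2}\le\gamma\norm w_{L_2}$;
\item if $m=q$ and $-\mc L_5(M,N_1,N_2)\in\Phi_1$, then $\ip yw_{L_2}\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
The operator $\mc P$ is bounded, and it is self-adjoint because $M=M^T$ and $N(s,\theta)=N(\theta,s)^T$. For $f\in X$, take the data of $\Phi_2$ and put $\phi=\col(Z_1f,\int\hat Z_\theta f(\theta)d\theta)$. This is square integrable because $f$ is bounded. The four blocks of $\tilde T$ in $\ip\phi{\tilde T\phi}$ produce $M-\epsilon I$ and the three terms of $N$, so
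\begin{equation}\label{eq:pos}
\ip f{\mc Pf}=\epsilon\ip ff+\ip\phi{\tilde T\phi}\ge0 .
\end{equation}

By Lemma~\ref{lem:balance}, identity \eqref{eq:balance} holds with $S=S_g$ in case 1) and $S=S_p$ in case 2). Fix a time at which $x\in X$ and \eqref{eq:pde} holds, and let $u(\theta)=\col(w/L,\,x''(\theta))$. By Lemma~\ref{lem:ramp}, $\col(w,y)=\int\omega_\theta u(\theta)d\theta$ and, for every square integrable $f$,
\[
\ip fx=\int\ip f{\xi_\theta}u(\theta)d\theta,\quad
\ip f{\dot x}=\int\ip f{\nu_\theta}u(\theta)d\theta .
\]
Use the first formula with $f=\mc P\dot x$ and the second with $f=\mc P\xi_s$:
\begin{align*}
\ip x{\mc P\dot x}&=\int u(s)^T\ip{\mc P\xi_s}{\dot x}\,ds\\
&=\iint u(s)^T\ip{\mc P\xi_s}{\nu_\theta}u(\theta)\,d\theta\,ds .
\end{align*}
Now multiply \eqref{eq:balance} by $u(s)^T$ on the left and $u(\theta)$ on the right, and integrate in both variables. With $\psi=\int\Psi_\theta u(\theta)d\theta$, the result is
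\begin{equation}\label{eq:energy}
2\ip x{\mc P\dot x}+\ip\psi{T\psi}=\bmat{w\\y}^TS\bmat{w\\y}.
\end{equation}
The first term is the derivative of the locally absolutely continuous function $\ip{x(t)}{\mc Px(t)}$, which vanishes at $t=0$. The second term is nonnegative. With \eqref{eq:pos}, this gives
\[
0\le\ip{x(\tau)}{\mc Px(\tau)}\le\int_0^\tau\bmat{w\\y}^TS\bmat{w\\y}dt
\]
for almost every $\tau$. Let $\tau\to\infty$. The integrand is $\gamma^2|w|^2-|y|^2$ in case 1) and $2y^Tw$ in case 2).
\end{proof}

\section{Enforcing the Balance at Finitely Many Points}\label{sec:knots}
The proof of Theorem~\ref{th:main} is complete. The operator algebra has a second use in earlier work, which is to reduce the test to finitely many linear equations. For this, a degree count is enough. Replacing coefficients by samples is a known device in SOS programming \cite{LP}.

\begin{thm}\label{th:knots}
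Suppose that $A_i,B_1,C_a,C_b,M,N_1,N_2$ and $Z$ are polynomials of total degree at most $k$, and that $S$ and $T$ are symmetric. Let $d=2k+6$ and choose any $0<\theta_0<\dots<\theta_d<L$. Then \eqref{eq:balance} holds if and only if it holds at the points $(s,\theta)=(\theta_i,\theta_j)$, $0\le j\le i\le d$.
\end{thm}
\begin{proof}
Let $\Delta(s,\theta)$ be the difference of the two sides. Since $\Delta(\theta,s)=\Delta(s,\theta)^T$, we may restrict to $\theta\le s$. On each side of $\eta=\theta$, the functions $g_\theta(\eta)$ and $g_\theta'(\eta)$ are polynomials in $(\eta,\theta)$ of degree at most $2$. Split every integral at the break points of its integrand. Then $\mc Cg_\theta$ is a polynomial of degree at most $k+3$. The function $(\mc Pg_s)(\eta)$ is continuous, and is a polynomial of degree at most $k+3$ on each side of $\eta=s$. Consequently, $\Delta$ is a polynomial of degree at most $d$ on $0<\theta\le s<L$. This proves necessity.

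If $\Delta$ vanishes at the given points, then $\Delta(\cdot,\theta_0)$ has $d+1$ zeros, so $\theta-\theta_0$ divides $\Delta$. The quotient has degree at most $d-1$ and vanishes at the points with $1\le j\le i\le d$. By induction on the degree, $\Delta=0$.
\end{proof}

The sampled equations are affine in $\gamma^2$, $T$ and the coefficients of $M,N_1,N_2$. The columns of the $g_{\theta_i}$ span the continuous piecewise linear functions with knots $\theta_i$ that satisfy the boundary conditions. For polynomial data, then, the dissipation constraints are exactly the energy balance on one fixed space of linear finite elements.

\section{Example and Validation}
Identity \eqref{eq:balance} can be checked by hand for the heat equation $\dot x=x''+w$, $y=\int x$, with $L=1$ and Dirichlet conditions. Here $g_\theta(\eta)=\max(\eta-\theta,0)-\eta(1-\theta)$ and $C_3(\theta)=-\theta(1-\theta)/2$. With $\kappa(\eta)=\frac12-\eta$,
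\[
\ip{g_s'}{g_\theta'}=-g_s(\theta),\quad \ip\kappa{g_\theta'}=C_3(\theta),\quad\ip\kappa\kappa=\tfrac1{12}.
\]
Take $Z$ to be the monomials of degree at most $3$, and write $T=U^TU$.

For passivity, \eqref{eq:balance} holds with $\mc P=I$ and $U\Psi_\theta=\bmat{0&\sqrt2\,g_\theta'}$. For the gain, let $\gamma=1/12$, $\mc P=\gamma I$ and
\[
U\Psi_\theta=\bmat{\gamma&-C_3(\theta)\\0&(g_\theta'-12C_3(\theta)\kappa)/\sqrt6}.
\]
Then both sides of \eqref{eq:balance} equal $\diag(\gamma^2,-C_3(s)C_3(\theta))$. The bound $1/12$ is sharp, since it is the static gain of this stable system.

\section{CONCLUSIONS}
We proved the $L_2$ gain and passivity tests of \cite{SP}, with their misprints corrected, for all boundary conditions for which the tests are defined. The dissipation constraints are the energy balance on ramps, and superposition carries the balance to every state. For polynomial data, finitely many ramps suffice.

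\appendix
We check that Definitions~\ref{def:cones} and~\ref{def:maps} are the conditions of \cite{SP}, where the same integrals are written out piece by piece. The symbols $T_{ij}$, $B_a$, $B_b$, $V$, $E_i$, $F_i$, $G_i$, $Y_i$ and $\mc L_1,\mc L_2,\mc L_3$ are those of \cite{SP}. Its $G(\eta,\theta)$ and $D_1$ are our $g_\theta(\eta)$ and $D$.

\subsection{The expanded formulas}
For the cones, partition $T$ or $\tilde T$ into $3\times3$ blocks $T_{ij}$. When $\theta<s$, the term $\ip{\hat Z_s}{T_c\hat Z_\theta}$ consists of the integrals of $Z(\eta,s)^TT_{ij}Z(\eta,\theta)$ over $[0,\theta]$, $[\theta,s]$ and $[s,L]$, with $ij=33$, $32$ and $22$. The cross terms of $N$ are $Z_1(s)^TT_{12}Z(s,\theta)+Z(\theta,s)^TT_{31}Z_1(\theta)$. In $\Phi_1$, we have $P=T_{11}$ and $Q(\theta)=\int_\theta^LT_{12}Z(\eta,\theta)d\eta+\int_0^\theta T_{13}Z(\eta,\theta)d\eta$. These are the formulas of \cite[Thms.~6 and~7]{SP}.

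For the maps, let $(M,N_1,N_2)$ be any bounded triple, with operator $\mc P$. Put
\[
\Lambda[f](\theta)=f(\theta)^TM(\theta)+\int f(\eta)^TN(\eta,\theta)\,d\eta ,
\]
so that $\ip f{\mc Pb}=\int\Lambda[f]\,b$. We claim that the kernels $\mc L_1$, $\mc L_2$ and $\mc L_3$ of this triple are
\begin{equation}\label{eq:L}
\Lambda[g_s](\theta),\qquad\ip{g_s}{\mc Pg_\theta'},\qquad\ip{g_s}{\mc Pg_\theta}.
\end{equation}
Write $g_s=a_s+r_s$, with affine part $a_s(\eta)=B_a(\eta,s)$ and $a_s'=B_b(s)$. Then $\Lambda[a_s](\theta)=Y_1(s,\theta)=E_3(s,\theta)$, and
\[
\Lambda[r_s](\theta)=r_s(\theta)M(\theta)+\int_s^L(\eta-s)N(\eta,\theta)\,d\eta
\]
is $E_1$ for $\theta<s$ and $E_2$ for $\theta>s$. This gives $\mc L_1$.

For $\mc L_2$ take $(b,\rho)=(a_\theta',r_\theta')$, and for $\mc L_3$ take $(b,\rho)=(a_\theta,r_\theta)$. Then $\mc Pb$ is $Y_2B_b(\theta)$ or $Y_3(\cdot,\theta)$, and
\begin{multline*}
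\ip{g_s}{\mc P(b+\rho)}\\
=\ip{g_s}{\mc Pb}+\int_\theta^LY_1(s,\eta)\rho(\eta)d\eta+\ip{r_s}{\mc P\rho}.
\end{multline*}
The first two terms make up $F_3$ or $G_3$. In the double integral of the last term, call the larger variable $\eta$. That term becomes the integral over $\max(s,\theta)<\eta<L$ of
\begin{multline*}
(\eta-s)\Big[M(\eta)\rho(\eta)+\int_\theta^\eta N_1(\eta,\zeta)\rho(\zeta)d\zeta\Big]\\
+\int_s^\eta(\zeta-s)N_2(\zeta,\eta)\rho(\eta)\,d\zeta .
\end{multline*}
The bracket is $F_4$ or $G_4$, and the last integral is $F_5$ or $G_5$. So the term equals $F_1$ or $G_1$ for $\theta<s$, and $F_2$ or $G_2$ for $\theta>s$. This proves \eqref{eq:L}.

Now let $\mc P$ be self-adjoint. By \eqref{eq:pair} and \eqref{eq:L}, $H$ is the sum of $\mc L_3$, $\mc L_2$ and $\mc L_1$, applied to the triples of $\mc PA_0$, $\mc PA_1$ and $\mc PA_2$ respectively. Also, $h(s)=\int V(s,\eta)d\eta$ with $V(s,\eta)=\Lambda[g_s](\eta)B_1(\eta)$. The expression for $C_3$ in \cite{SP} is $\mc Cg_\theta$ with $z(g_\theta)=JB_c(\theta)+z(r_\theta)$ substituted. The remaining formulas for $P,Q,R$ are those of Definition~\ref{def:maps}.

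\subsection{Misprints}
The comparison above uses the following corrections to the text of \cite{SP}.
\begin{enumerate}
\item In $H$, the map $\mc L_1$ goes with $A_2$ and $\mc L_3$ with $A_0$, as the lemma in the appendix of \cite{SP} requires. They are printed the other way round.
\item The matrix $B_3$, which defines $B_a$ and $B_b$, needs the minus sign that appears in $B_c$. In the formula for $C_3$, the argument of $B_c$ is $\theta$.
\item In $V(s,\eta)$, the $N_1$ integral is over $[\eta,L]$ and the $N_2$ integral is over $[0,\eta]$.
\item In $\Phi_2$, the factor $T_{32}Z(\theta)$ should be $T_{31}Z_1(\theta)$; compare \cite[Thm.~7]{peet2018}.
\item In $\mc L_5$, the matrix $P$ needs the factor $1/L$ that it has in $\mc L_4$.
\end{enumerate}

The statement is false if the formulas are read literally. Take $L=1$, Dirichlet conditions, $A_2=-1$, $B_1=C_a=\sin\pi\eta$, and all other coefficients zero. Let $M=1$ and $N=0$. The printed passivity test gives $P=0$, $Q=0$ and $-R(s,\theta)=2\ip{\tilde g_s}{\tilde g_\theta}$, where $\tilde g_\theta=B_a(\cdot,\theta)+r_\theta$. This is a Gram kernel for either sign of $B_3$, so the printed test is passed. However, for any nonzero smooth $\alpha$ with compact support in $(0,\infty)$, the function $x=\alpha(t)\sin\pi\eta$ is a solution with $w=\dot\alpha-\pi^2\alpha$ and $y=\alpha/2$. For this solution, $\ip yw_{L_2}=-\frac{\pi^2}2\norm\alpha_{L_2}^2<0$.

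\end{document}
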